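# A Sharp Privacy–Accuracy Trade-off for Stochastic Expectation Propagation at Every Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of *differentially private stochastic expectation propagation (DP-SEP)*. Vinaroz and Park bounded the KL divergence between the private and non-private posteriors after a single update. We determine this divergence along the whole run. The result covers smooth non-conjugate likelihoods, any order of the data and any damping schedule, provided that the dataset is large and the non-private run is regular. For constant damping, our upper and lower bounds match at every iteration. At a fixed total privacy budget, we find the exact coefficient of the $1/N$ cost of privacy, where $N$ is the number of datapoints. For log-concave posteriors, the same expression gives the excess divergence from the true posterior over that of its best Gaussian approximation. The main tool is a norm in which each individual moment-matching update is a contraction.

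## 1 Introduction

A posterior distribution describes what remains uncertain after seeing the data, but it usually has to be approximated. Expectation propagation (EP) does this with one approximating factor per datapoint (Minka, 2001). Stochastic expectation propagation (SEP) saves memory by sharing one factor among all datapoints (Li et al., 2015).

Vinaroz and Park (2022) made SEP differentially private by clipping the factors and adding Gaussian noise at each update. Their Theorem 4.1 gives a bound, of order $1/N$, on the expected KL divergence between SEP and DP-SEP after the first update. As they point out, the analysis does not extend to a second update. It therefore does not describe the posterior that is actually released.

The difficulty is feedback. Noise changes the cavity distribution, which changes the next factor, and so on. A direct Lipschitz estimate allows this effect to grow exponentially with the length of the run.

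We control the feedback by viewing a Gaussian factor as an affine approximation to the gradient of the negative log-likelihood. Perturbing the cavity changes the slope of this approximation, but barely changes its value at the current mean. A norm that gives little weight to the slope then makes every update a contraction, without any convexity.

Our contributions are as follows.

- We give a formula for the expected divergence at each iteration, with a non-asymptotic remainder (Thm. 4.1). With clipping norm $C$, noise multiplier $\sigma$, damping value $\gamma$ and dimension $d$, the divergence after $k$ updates has exact order
$$dC^2\sigma^2\gamma^2N^{-3}\min\{k,\,N^2/\gamma\}.$$
- We prove that the regularity hypothesis holds with high probability for strongly log-concave posteriors from any starting mean, and for other posteriors near a nondegenerate mode (Prop. 2).
- We obtain the exact leading constant for a complete private run. The comparison is with SEP and, in the log-concave case, with the true posterior (Thm. 4.3).

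Sec. 2 gives background and Sec. 3 describes the algorithm. Sec. 4 states the results, and Sec. 5 discusses related work. The accuracy results are proved in the Appendix.

## 2 Background

### 2.1 Stochastic EP

Let $w\in\mathbb R^d$ be the model parameter and $\ell_n(w)=-\log p(x_n\mid w)$ for $1\le n\le N$. Let $\ell_0$ be the negative log-density of a Gaussian prior with precision at least $\rho I$, where $\rho>0$. The posterior is
$$p\propto e^{-NL},\qquad L=\frac1N\sum_{n=0}^N\ell_n .$$

A pair $\theta=(r,B)$, with $B$ symmetric, represents the factor $\exp(r^\top w-w^\top Bw/2)$. We identify it with the affine map $\theta[w]=Bw-r$, whose *slope* is $\nabla\theta=B$. The prior is thus the affine map $\nabla\ell_0$.

SEP maintains a shared factor $f$. We call $\theta=f+\nabla\ell_0/N$ its *state*. The approximate posterior at state $(r,B)$ is
$$q_\theta=\mathcal N\big(m,(NB)^{-1}\big),\qquad m=B^{-1}r .$$
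The cavity has parameter $(N-1)\theta+\nabla\ell_0/N$. Multiplying it by $e^{-\ell_n}$ gives the tilted distribution, with mean $\hat m$ and covariance $\Sigma$. Moment matching returns the *site*
$$g_n(\theta)[w]=\Sigma^{-1}(w-\hat m)-(N-1)\theta[w]-\nabla\ell_0(w)/N. \tag{1}$$
We set the site to zero if these moments do not exist. With $G_n=g_n+\nabla\ell_0/N$, indices $n_k$ and damping rates $\alpha_k\in(0,1]$, SEP is the recursion
$$\theta_k=(1-\alpha_k)\theta_{k-1}+\alpha_kG_{n_k}(\theta_{k-1}). \tag{2}$$

### 2.2 Differential privacy

Two datasets are neighbors if they differ in one record. A mechanism is $(\nu,\varepsilon)$-Rényi differentially private (RDP) if its output laws $P,Q$ on any two neighbors satisfy
$$\frac1{\nu-1}\log\int P^\nu Q^{1-\nu}\le\varepsilon .$$
The parameter $\varepsilon$ adds under adaptive composition and does not increase under post-processing. The guarantee implies $\big(\varepsilon+\log(1/\delta)/(\nu-1),\delta\big)$-DP (Mironov, 2017).

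## 3 The algorithm: DP-SEP

| Symbol | Meaning |
|---|---|
| $\lvert r\rvert$, $\lVert B\rVert$ | Euclidean norm, operator norm |
| $\lVert\theta\rVert$ | $\lvert r\rvert+\lVert B\rVert$ |
| $\lVert\theta\rVert_2$ | Euclidean norm of the coordinates of $\theta$, namely $r$ and the upper triangle of $B$ |
| $\theta_k,m_k,B_k,q_k$ | State, mean, slope and posterior of SEP after $k$ updates |
| $\tilde\theta_k,\tilde B_k,\tilde q_k$ | State, slope and posterior of DP-SEP |

The two norms satisfy $\|\theta\|/\sqrt3\le\|\theta\|_2\le\sqrt d\,\|\theta\|$.

### 3.1 Outline of DP-SEP

Start from a data-independent factor $f_0$ with $\|f_0\|_2\le C$ and posterior precision at least $\rho I$. Update $k$ has four steps.

1. Compute $g_{n_k}(\tilde\theta_{k-1})$ and clip its $\|\cdot\|_2$ norm to $C$, obtaining $g$.
2. Draw $\xi_k$ with independent $\mathcal N(0,4C^2\sigma^2)$ coordinates and set
$$\tilde\theta_k=(1-\alpha_k)\tilde\theta_{k-1}+\alpha_k\,(g+\nabla\ell_0/N+\xi_k).$$
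3. If the precision $N\tilde B_k$ is not at least $\rho I$, repair it by any fixed rule that makes it so.
4. Clip the $\|\cdot\|_2$ norm of the shared factor to $C$.

Dividing the update of Vinaroz and Park by $N$ shows that their damping value $\gamma$ corresponds to $\alpha_k=\gamma/N^2$. The choice of Li et al. is $\alpha_k=1/N$.

We compare DP-SEP with the same procedure at $\sigma=0$, using the same start and indices. On the regular runs defined below, that procedure is exactly (2).

### 3.2 Privacy analysis

Bounds of the following kind are standard (Wang et al., 2019; Birrell et al., 2024). We give a proof because we need the leading constant.

**Proposition 1.** *Let the indices be independent and uniform, and fix $\nu\ge2$. As $N,\sigma\to\infty$, for any model and any $K$, a run of $K$ updates is $\big(\nu,(1+o(1))\nu K/(2N^2\sigma^2)\big)$-RDP.*

*Proof.* Condition on the past and let the datasets differ in record $N$. The law of $g+\xi_k$ is a uniform mixture of $N$ Gaussians. In units of the noise, all centers are within $1/\sigma$ of each other.

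Write this mixture as the average, over $n<N$, of the mixtures with weight $1-1/N$ on component $n$ and $1/N$ on component $N$. Since $\int P^\nu Q^{1-\nu}$ is jointly convex, it suffices to treat
$$P=\big(1-\tfrac1N+\tfrac1NZ_a\big)\varphi,\qquad Q=\big(1-\tfrac1N+\tfrac1NZ_b\big)\varphi .$$
Here $\varphi$ is the standard Gaussian density, $Z_a(x)=e^{a^\top x-|a|^2/2}$, and $|a|,|b|,|a-b|\le1/\sigma$. We have $P/Q\le1+2Z_a/N$, so Taylor's theorem for $t^\nu$ at $t=1$ gives
$$\int P^\nu Q^{1-\nu}\le1+\frac{\nu(\nu-1)}{2N(N-1)}\,\mathbb E_\varphi\big[(Z_a-Z_b)^2(1+2Z_a/N)^{\nu-2}\big].$$

As $y$ moves from $b$ to $a$, the derivative of $Z_y$ is $Z_y\,(a-b)^\top(x-y)$. Hence $Z_a-Z_b$ has $L^2$ norm at most $(1+o(1))/\sigma$ and $L^4$ norm $O(1/\sigma)$. The last factor in the expectation is $1+O(1/N)$ in $L^2$. The expectation is therefore at most $(1+o(1))/\sigma^2$. Take logarithms and compose. ∎

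### 3.3 Two remarks on the algorithm

**The repair step.** We repair the precision only when necessary, as in Sec. 3.1 of Vinaroz and Park. Their Definition 4.2 instead always shifts its smallest eigenvalue to $\rho$. Under that convention, the Gaussian KL formula gives a divergence of at least $\frac12\big(\log(N\lambda_{\min}(B_1)/\rho)-1\big)$, however small the noise is.

**The order of the data.** Prop. 1 needs independent indices. Thm. 4.1 holds for every fixed order, so it also applies to cyclic and shuffled passes.

## 4 Quantitative analysis: effect of noise at every iteration

We first state the smoothness condition and the hypothesis on the non-private run.

**Assumption 1.** For $0\le n\le N$, we have $|\nabla\ell_n(0)|\le\beta\sqrt d$ and $\|\nabla^2\ell_n\|\le\beta$, and $\nabla^2\ell_n$ is $M$-Lipschitz in operator norm.

This covers logistic, probit and Student-$t$ regression with bounded covariates. Appendix D shows that, for bounded likelihoods in fixed dimension, smoothness on a ball suffices for the comparison with SEP. This admits Gaussian mixtures with unknown means.

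**Definition 4.1.** Fix $\kappa,R,V>0$ and $\zeta\in(0,1)$, and put $h=\min\{1,\kappa/(60M)\}$. A sequence of states is *tame* if $\kappa I\preceq B_j\preceq2\beta I$ for all $j$ and there are points $z_j$ with
$$|z_j|\le R,\qquad |m_j-z_j|\le h,\qquad \sum_j|z_j-z_{j-1}|\le V .$$
A run of (2) is *regular* if it is tame, and $f_0$ and all its sites have $\|\cdot\|_2$ norm at most $(1-\zeta)C$.

A regular run need not converge. Its mean may travel a distance $V$ and fluctuate forever within distance $h$.

**Definition 4.2.** Let $a_{kj}=\alpha_j\prod_{i=j+1}^k(1-\alpha_i)$, so that $\sum_ja_{kj}\le1$. The accumulated noise variance, its running maximum and the recent movement of the mean are
$$v_k=4C^2\sigma^2\sum_{j=1}^ka_{kj}^2,\qquad \bar v_k=\max_{j\le k}v_j,\qquad \omega_k=\sum_{j=2}^ka_{kj}\,|m_k-m_{j-1}| .$$
We also define
$$\Psi(m,B)=\operatorname{Tr}\Big[B^{-1}\big((1+|m|^2)I+mm^\top-\operatorname{diag}(mm^\top)\big)\Big],$$
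where $\operatorname{diag}$ keeps only the diagonal of a matrix.

Small constants $c>0$, and the constants implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\beta,M,\rho,\kappa,R,V,\zeta$. On a regular run, $\omega_k\lesssim1$ and $\Psi(m_k,B_k)\asymp d$.

**Theorem 4.1 (Privacy–accuracy trade-off at every iteration).** *Let Assumption 1 hold. Fix any indices and damping rates for which the first $k$ updates of SEP form a regular run. If $N\ge d/c$ and $\bar v_k\,(d+\log(kNC))\le c$, then*
$$\Big|\,\mathbb E\,\mathrm{KL}(q_k\|\tilde q_k)-\frac{Nv_k}2\Psi(m_k,B_k)\Big|\lesssim Nd\bar v_k\Big(\omega_k+\frac dN+\sqrt{d\bar v_k}\Big). \tag{3}$$
*In particular, $\mathbb E\,\mathrm{KL}(q_k\|\tilde q_k)\lesssim Nd\bar v_k$.*

**Corollary 4.2 (Matching bounds).** *Under the same hypotheses, if $\alpha_j=\gamma/N^2$ for all $j$, then*
$$\mathbb E\,\mathrm{KL}(q_k\|\tilde q_k)\asymp\frac{dC^2\sigma^2\gamma^2}{N^3}\min\Big\{k,\frac{N^2}\gamma\Big\}.$$

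The proofs are in Appendix A. We split $\tilde\theta_k-\theta_k$ into a Gaussian sum of past noise and a feedback term. The contraction bounds the feedback by the noise. A finer estimate shows that the feedback has a lower-order effect on the mean when $\omega_k$ is small, and the mean dominates the divergence.

At $k=1$ we have $\omega_1=0$, and the proof uses no smoothness of the likelihood. For $\gamma=1$, with the other parameters fixed, (3) gives $(2+o(1))C^2\sigma^2\Psi/N^3$. The one-step divergence is therefore of order $N^{-3}$, compared with the earlier bound of order $N^{-1}$. It then grows linearly in $k$ and saturates at order $1/N$.

We next give conditions on the model under which runs are regular. Let
$$\mathcal T=\{\theta:\ \tfrac\kappa2I\preceq B\preceq3\beta I,\ |m|\le R+2\}.$$

**Assumption 2.** Let $S$ be the connected component of $\{L\le L(m_0)+\zeta\}$ containing $m_0$. The set $S$ is convex, lies in $\{|w|\le R\}$, and $\nabla^2L\succeq4\kappa I$ on $S$. Also, $2\kappa I\preceq B_0\preceq2\beta I$. Finally, $f_0$ and all sites $g_n(\theta)$ with $\theta\in\mathcal T$ have $\|\cdot\|_2$ norm at most $(1-\zeta)C$.

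By Lemma A.1, the last condition holds once $C$ is a large enough multiple of $\sqrt d$. If $L$ is convex, then $S$ is a sublevel set, and the starting mean enters only through the constants. For a multimodal posterior, the condition on $S$ holds near any nondegenerate mode when $\zeta$ is small. We write $w_\circ$ for the minimizer of $L$ on $S$, and $H=\nabla^2L(w_\circ)$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with independent uniform indices. There are $V$ and $c$, depending only on the other constants, with the following property. If $N\ge d/c$ and $\bar\alpha=\max_j\alpha_j\le c$, then the first $K$ updates form a regular run with probability at least $1-2K\exp(-c/(C^2\bar\alpha))$.*

Finally, we fix a total privacy level $\mu>0$. We use constant damping followed by a running average:
$$\begin{gathered}l=\lceil N^2\log N\rceil,\qquad k_1=l\lceil\log^2N\rceil,\qquad K=4k_1\lceil\log N\rceil,\\ \alpha_k=\frac1{l+(k-4k_1)_+},\qquad\sigma=\frac{\sqrt K}{N\mu}.\end{gathered} \tag{4}$$
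By Prop. 1, the whole run is $(\nu,(1+o(1))\nu\mu^2/2)$-RDP for each fixed $\nu\ge2$.

**Theorem 4.3 (Exact cost of a complete private run).** *Fix $d,C,\mu$ and the constants in Assumptions 1 and 2. Use (4) with independent uniform indices. The following hold as $N\to\infty$, uniformly over datasets satisfying the assumptions.*

*(a) The divergence from SEP is*
$$\mathbb E\,\mathrm{KL}(q_K\|\tilde q_K)=(1+o(1))\,\frac{2C^2\,\Psi(w_\circ,H)}{N\mu^2}.$$

*(b) If $L$ is convex, then also*
$$\mathbb E\,\mathrm{KL}(p\|\tilde q_K)-\min_{q\text{ Gaussian}}\mathrm{KL}(p\|q)=(1+o(1))\,\frac{2C^2\,\Psi(w_\circ,H)}{N\mu^2}.$$

Appendices B and C prove these two results. The final noise variance is $v_K\sim4C^2/(N\mu)^2$. This is what a *single* Gaussian mechanism with the same budget adds to an average of $N$ vectors of norm at most $C$. To first order, the repeated and adaptive use of the data costs nothing extra.

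For fixed $\epsilon\le\log(1/\delta)$, take $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$ and $\nu=1+2\log(1/\delta)/\epsilon$. The run is then $(\epsilon,\delta)$-DP for large $N$, at cost
$$(8+o(1))\,\frac{C^2\,\Psi(w_\circ,H)\log(1/\delta)}{N\epsilon^2}.$$
Appendix E checks that, under the RDP guarantee, no algorithm improves the rate or the factor $2$ in (b) for all models and budgets.

## 5 Related Work

The closest result is the one-step theorem of Vinaroz and Park (2022). We know of no earlier accuracy guarantee for a complete run of DP-SEP.

For conjugate models, Zhang et al. (2016) and Foulds et al. (2016) bound the KL divergence caused by perturbing sufficient statistics once. Chen et al. (2026) obtain nearly Bayes-optimal private estimators for Gaussian means and linear regression in high dimension. Feedback through a cavity does not arise in these settings. Private variational methods include those of Jälkö et al. (2017) and Heikkilä et al. (2023), and Jälkö et al. (2023) describe the accumulated noise through an Ornstein–Uhlenbeck approximation. Avella-Medina et al. (2023) and Ganesh et al. (2023) analyze private Newton methods for M-estimation and convex optimization.

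We use several ideas from the non-private theory of EP. Dehaene and Barthelmé (2018) introduced averaged EP and showed that it approaches Newton's method for large datasets. They found invariant regions near a mode, but left convergence within them unresolved. Dehaene (2016) wrote the site update in the integration-by-parts form that we use. Lemma A.1(a,b) gives versions of these facts with explicit dependence on dimension. Our proof of Thm. 4.3(b) follows the observation of Dehaene and Barthelmé (2015) that EP estimates the posterior mean more accurately than the mode does. The decreasing damping in (4) is classical (Robbins and Monro, 1951).

The new ingredients are the derivative bounds of Lemma A.1(c), the resulting contraction, and its use along a moving trajectory.

## 6 Conclusions and future work

We have determined how privacy noise accumulates in DP-SEP, from the first update to the released posterior.

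The analysis concerns full-covariance Gaussians and a clipping norm that is inactive on the non-private run. Its constants are exponential in $V/h$, and in applications $\kappa$ may shrink with $d$. The schedule (4) uses order $N^2\log^4N$ updates. Active clipping, factorized approximations and shorter schedules with the same constant are left for future work.

# Appendix

## A Proof of Thm. 4.1 and Cor. 4.2

Let $\pi\propto e^{-U}$ have exponential tails, bounded $\nabla^2U$, mean $\hat m$ and covariance $\Sigma$. Integration by parts gives $\mathbb E\nabla U=0$, $\mathbb E[\nabla U\,w^\top]=I$ and $\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U$. The residual $e(w)=\nabla U(w)-\Sigma^{-1}(w-\hat m)$ therefore satisfies
$$\mathbb Ee=0,\qquad\mathbb E[ew^\top]=0,\qquad\mathbb E[ee^\top]=\mathbb E\nabla^2U-\Sigma^{-1}. \tag{5}$$

If $\nabla^2U\succeq A\succ0$, then $\operatorname{Var}F\le\mathbb E[\nabla F^\top A^{-1}\nabla F]$ (Brascamp and Lieb, 1976). In particular $\Sigma\preceq A^{-1}$. The case $A=\lambda I$ is the Poincaré inequality.

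We assume $N\ge d/c$ throughout and put $\lambda=N\kappa/3$. The constants in Lemmas A.1 and A.2 do not depend on $V$.

### A.1 The site and its derivative

**Lemma A.1.** *Let $\theta\in\mathcal T$, $g=g_n(\theta)$ and $e=\nabla\ell_n-g$. Expectations are under the tilted distribution.*

*(a) The tilted distribution is $\lambda$-strongly log-concave, and $e$ is orthogonal to all affine functions. Moreover,*
$$\nabla g=\mathbb E\nabla^2\ell_n-\mathbb E[ee^\top],\qquad\|\mathbb E[ee^\top]\|\le M^2d/\lambda^2,\qquad\|\nabla g\|\le\beta .$$

*(b) We have $|\hat m-m|\lesssim\sqrt d/N$ and*
$$g[m]=\nabla\ell_n(m)+O(d/N),\qquad\nabla g=\nabla^2\ell_n(m)+O(\sqrt{d/N}).$$

*(c) The derivative $\dot g$ of $g_n$ at $\theta$ in a direction $\Delta$ satisfies*
$$|\dot g[\hat m]|\lesssim\frac dN\|\nabla\Delta\|,\qquad\|\nabla\dot g\|\le\frac{4M}\kappa\Big(|\Delta[\hat m]|+\sqrt{d/\lambda}\,\|\nabla\Delta\|\Big).$$

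*Proof.* **(a)** The cavity precision $P$ is at least $(N-1)\kappa I/2$. So the tilted potential has Hessian at least $P-\beta I\succeq\lambda I$. With $y=w-\hat m$, it follows that $\mathbb E|y|^2\le d/\lambda$.

By (1), $e$ is the residual in (5), and $\nabla g=\Sigma^{-1}-P$. This gives the orthogonality, the identity, and $\nabla g\preceq\beta I$. The bound $\Sigma\preceq(P-\beta I)^{-1}$ gives $\nabla g\succeq-\beta I$.

For a unit vector $x$, put $e_x=x^\top e$. Since $x^\top g$ is the best affine approximation to $x^\top\nabla\ell_n$, the Poincaré inequality gives
$$\mathbb Ee_x^2\le\operatorname{Var}\big(x^\top\nabla\ell_n(w)-x^\top\nabla^2\ell_n(\hat m)w\big)\le\frac{M^2\,\mathbb E|y|^2}\lambda\le\frac{M^2d}{\lambda^2}.$$

**(b)** The identity $\mathbb E\nabla U=0$ reads
$$(N-1)B(\hat m-m)=-\mathbb E[\nabla\ell_n+\nabla\ell_0/N].$$
The right side has norm at most $2\beta(\sqrt d+|m|+|\hat m-m|+\sqrt{d/\lambda})$, which proves the bound on $\hat m-m$.

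Next, $g[\hat m]=\mathbb E\nabla\ell_n=\nabla\ell_n(\hat m)+O(d/N)$ by Taylor's theorem. Replacing $\hat m$ by $m$ costs $O(\sqrt d/N)$. The slope estimate follows from (a) and $\mathbb E|w-m|\lesssim\sqrt{d/N}$.

**(c)** The perturbation changes the tilted log-density at rate
$$s=-(N-1)\big(\Delta[\hat m]^\top y+\tfrac12y^\top(\nabla\Delta)y\big)+\text{const}.$$
Differentiating $\mathbb Ee=0$ gives $\dot g[\hat m]=\operatorname{Cov}(e,s)$. By orthogonality, the linear part of $s$ contributes nothing. By Poincaré, $\frac12y^\top(\nabla\Delta)y$ has standard deviation at most $\sqrt d\,\|\nabla\Delta\|/\lambda$. With (a), this gives
$$|\dot g[\hat m]|\le NMd\,\|\nabla\Delta\|/\lambda^2 .$$

Now differentiate $x^\top(\nabla g)x=\mathbb E[x^\top\nabla^2\ell_n\,x-e_x^2]$. Since $\dot e=-\dot g$ is affine, $\mathbb E[e_x\dot e_x]=0$. Hence
$$x^\top(\nabla\dot g)x=\operatorname{Cov}\big(x^\top\nabla^2\ell_n\,x-e_x^2,\ s\big).$$
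Using $|\nabla e_x|\le2\beta$, the Poincaré inequality bounds the three standard deviations:
$$\begin{gathered}\operatorname{sd}(x^\top\nabla^2\ell_n\,x)\le\frac M{\sqrt\lambda},\qquad\operatorname{sd}(e_x^2)\le\frac{4\beta M\sqrt d}{\lambda^{3/2}},\\ \operatorname{sd}(s)\le\frac N{\sqrt\lambda}\Big(|\Delta[\hat m]|+\sqrt{d/\lambda}\,\|\nabla\Delta\|\Big).\end{gathered}$$
The claim follows because $\nabla\dot g$ is symmetric, $N/\lambda=3/\kappa$ and $4\beta\sqrt d/\lambda\le1/3$. ∎

### A.2 Contraction

For $|z|\le R$, define
$$\|\Delta\|_z=|\Delta[z]|+4h\|\nabla\Delta\| .$$
Then $\|\Delta\|_z\asymp\|\Delta\|$, and
$$\|\Delta\|_{z'}\le\Big(1+\frac{|z-z'|}{4h}\Big)\|\Delta\|_z. \tag{6}$$

**Lemma A.2.** *Suppose that $\kappa I\preceq B\preceq2\beta I$, $|z|\le R$, $|m-z|\le h$ and $\|\Delta\|_z\le\kappa h/2$. Then $\theta+\Delta\in\mathcal T$. For every $n$ and every $y\in\mathbb R^d$, the difference $D=G_n(\theta+\Delta)-G_n(\theta)$ satisfies*
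$$\|D\|_z\le\tfrac12\|\Delta\|_z,\qquad|D[y]|\lesssim\Big(|y-m|+\|\Delta\|+\frac dN\Big)\|\Delta\|. \tag{7}$$

*Proof.* Let $t\in[0,1]$. Since $\|\nabla\Delta\|\le\kappa/8$, the slope $B_t$ of $\theta+t\Delta$ lies between $\kappa I/2$ and $3\beta I$. Its mean $m_t$ satisfies $B_t(m-m_t)=t\Delta[m]$, so
$$|m_t-m|\le\frac2\kappa\|\Delta\|_z\le h .$$
The segment therefore lies in $\mathcal T$. By Lemma A.1(b), its tilted means satisfy $|\hat m_t-z|\le3h$.

Since $\sqrt{d/\lambda}\le h$, Lemma A.1(c) gives $\|\nabla\dot g\|\le(4M/\kappa)\|\Delta\|_z$ along the segment. Thus
$$\|\dot g\|_z\le|\dot g[\hat m_t]|+7h\|\nabla\dot g\|\le\Big(O(d/N)+\frac{28}{60}\Big)\|\Delta\|_z\le\tfrac12\|\Delta\|_z .$$
Also $|\dot g[y]|\le|\dot g[\hat m_t]|+|y-\hat m_t|\,\|\nabla\dot g\|$, where $|\hat m_t-m|\lesssim\|\Delta\|+d/N$. Integrating over $t$ proves both bounds. ∎

**Lemma A.3.** *Let $\theta_0,\dots,\theta_k$ be any tame sequence and $\xi_j$ any perturbations. Put $W_j=\sum_{i\le j}a_{ji}\xi_i$, $\Delta_0=0$ and*
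$$\Delta_j=(1-\alpha_j)\Delta_{j-1}+\alpha_j(D_j+\xi_j),\qquad D_j=G_{n_j}(\theta_{j-1}+\Delta_{j-1})-G_{n_j}(\theta_{j-1}).$$
*If $\max_{j\le k}\|W_j\|\le c_1$ for a small enough constant $c_1$, then Lemma A.2 applies to every $(\theta_j,z_j,\Delta_j)$, and*
$$\|\Delta_j\|\lesssim\|W_j\|+\sum_{i<j}b_{ji}\|W_i\|. \tag{8}$$
*The weights $b_{ji}\ge0$ depend only on the damping rates and satisfy $\sum_ib_{ji}\le1$.*

*Proof.* The feedback $X_j=\Delta_j-W_j$ obeys $X_j=(1-\alpha_j)X_{j-1}+\alpha_jD_j$. If Lemma A.2 applies at all times before $j$, then
$$\|X_j\|_{z_{j-1}}\le\Big(1-\frac{\alpha_j}2\Big)\|X_{j-1}\|_{z_{j-1}}+\frac{\alpha_j}2\|W_{j-1}\|_{z_{j-1}} .$$
By (6), all changes of base point together cost a factor of at most $e^{V/(4h)}$. Iterating gives (8), with
$$b_{ji}=\frac{\alpha_{i+1}}2\prod_{t=i+2}^j\Big(1-\frac{\alpha_t}2\Big).$$
For small $c_1$, (8) implies $\|\Delta_j\|_{z_j}\le\kappa h/2$, which closes the induction. ∎

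### A.3 Proof of Thm. 4.1

Apply Lemma A.3 to the SEP run and the privacy noise. Let $\mathcal G_j=\{\max_{i\le j}\|W_i\|\le c_1\}$, $\mathcal G=\mathcal G_k$ and $s=\sqrt{d\bar v_k}$.

**Clipping and repair are inactive on $\mathcal G$.** The slope of $f_0$ has diagonal entries at least $\kappa-\beta/N$, so $C\ge\kappa\sqrt d/2$. Each SEP factor is a convex combination of $f_0$ and sites, so its $\|\cdot\|_2$ norm is at most $(1-\zeta)C$.

On $\mathcal G$, both $\|\Delta_j\|_2$ and $\|D_j\|_2$ are $O(c_1\sqrt d)$, which is below $\zeta C$ for small $c_1$. The perturbed precision is at least $N\kappa I/2\succeq\rho I$. By induction, $\tilde\theta_j=\theta_j+\Delta_j$ on $\mathcal G$.

**The complement is negligible.** The coordinates of $W_j$ are independent $\mathcal N(0,v_j)$ variables. The standard bound for Gaussian matrices gives $\mathbb E\|W_j\|\lesssim\sqrt{dv_j}$, and $\|W_j\|$ has Gaussian concentration at scale $\sqrt{v_j}$ (Vershynin, 2018). With (8), we obtain
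$$\big(\mathbb E[1_{\mathcal G_j}\|\Delta_j\|^4]\big)^{1/4}\lesssim s,\qquad\Pr(\mathcal G^c)\le ke^{-c_2/\bar v_k} \tag{9}$$
for a constant $c_2>0$.

Step 4 replaces the precision by a convex combination of itself and the prior precision. So both posteriors always have precision at least $\rho I$ and natural parameters of size $O(NC)$. Their divergence is therefore always $O((NC)^3)$. By the hypothesis on $\bar v_k$,
$$(NC)^3\Pr(\mathcal G^c)\le e^{-c_2/(2\bar v_k)}\lesssim\bar v_k^2. \tag{10}$$

**Expansion on $\mathcal G$.** For two states in $\mathcal T$,
$$\mathrm{KL}(q_\theta\|q_{\tilde\theta})=\frac N2u^\top\tilde B^{-1}u+\frac12\sum_{i=1}^d(t_i-1-\log t_i),\qquad u=\tilde\theta[m], \tag{11}$$
where the $t_i$ are the eigenvalues of $B^{-1}\tilde B$. The sum is nonnegative and is $O(d\|\tilde B-B\|^2)$.

In our case $\theta_k[m_k]=0$, so
$$u=\Delta_k[m_k]=W_k[m_k]+\sum_{j=2}^ka_{kj}D_j[m_k],$$
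and
$$\mathrm{KL}(q_k\|\tilde q_k)=\frac N2u^\top B_k^{-1}u+O\big(N\|\Delta_k\|^3+d\|\Delta_k\|^2\big).$$
By (9), the remainder has expectation $O(Ns^2(s+d/N))$ on $\mathcal G$.

By (7), (9) and Minkowski's inequality, $1_{\mathcal G}(u-W_k[m_k])$ has $L^2$ norm $O\big(s(\omega_k+s+d/N)\big)$. So we may replace $u$ by $W_k[m_k]$ within the error allowed in (3). By (10) and Cauchy–Schwarz, we may then drop the indicator of $\mathcal G$.

Finally, for any fixed $m$,
$$\operatorname{Cov}(W_k[m])=v_k\big((1+|m|^2)I+mm^\top-\operatorname{diag}(mm^\top)\big).$$
The quadratic form thus has expectation $v_k\Psi(m_k,B_k)$. ∎

### A.4 Proof of Cor. 4.2

For constant damping $\alpha$, we have $\bar v_k=v_k\asymp C^2\sigma^2\alpha^2\min\{k,1/\alpha\}$. This gives the upper bound.

For the lower bound, we isolate the most recent noise. Let $\tau\in(0,1/2)$, $b=\min\{k,\lceil\tau/\alpha\rceil\}$ and $i=k-b$. Define
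$$Y=1_{\mathcal G_i}\big((1-\alpha)^b\Delta_i+a_{k,i+1}D_{i+1}\big)[m_k],\qquad Z=\sum_{j=i+1}^ka_{kj}\,\xi_j[m_k].$$
Both have $L^4$ norm $O(s)$. The vector $Z$ is centered and independent of $Y$. Since $(b-1)\alpha\le\tau$,
$$\mathbb E|Y+Z|^2\ge\mathbb E|Z|^2\ge4dC^2\sigma^2b\alpha^2(1-\tau)^2\gtrsim\tau s^2 .$$

On $\mathcal G$, we have $u-Y-Z=\sum_{j>i+1}a_{kj}D_j[m_k]$, and these weights sum to at most $\tau$. Hence, for a constant $c_3>0$,
$$\big(\mathbb E[1_{\mathcal G}|u|^2]\big)^{1/2}\ge s\Big(c_3\sqrt\tau-O(\tau)-O\big(\Pr(\mathcal G^c)^{1/4}\big)\Big).$$
Choose $\tau$ small, and then the constant $c$ of the theorem small. The right side is then $\gtrsim s$, and (11) gives $\mathbb E\,\mathrm{KL}(q_k\|\tilde q_k)\gtrsim Ns^2$. ∎

## B Proof of Prop. 2

Let $\bar G=\frac1N\sum_{n=1}^NG_n$, and consider the deterministic averaged run
$$\bar\theta_j=(1-\alpha_j)\bar\theta_{j-1}+\alpha_j\bar G(\bar\theta_{j-1}),\qquad\bar\theta_0=\theta_0 .$$

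**The averaged run is tame.** Put $F=L-L(w_\circ)$. The point $w_\circ$ is interior to $S$, so $\nabla L(w_\circ)=0$ and $F(m_0)\le4\beta R^2$. Strong convexity on $S$ gives
$$2\kappa|w-w_\circ|^2\le F(w)\le|\nabla L(w)|^2/(8\kappa),\qquad w\in S.$$

Suppose that $x=\bar m_{j-1}\in S$ and $2\kappa I\preceq\bar B_{j-1}\preceq2\beta I$. By Lemma A.1, the slope of $\bar G(\bar\theta_{j-1})$ obeys the same bounds, and hence so does $\bar B_j$. Evaluating the recursion at $x$ gives
$$\bar m_j=x+\alpha_jy,\qquad y=-\bar B_j^{-1}\big(\nabla L(x)+O(d/N)\big).$$
For $0\le t\le\alpha_j\le c$, and a constant $c_4>0$,
$$F(x+ty)\le F(x)+t\nabla L(x)^\top y+\beta t^2|y|^2\le(1-c_4t)F(x)+O(td^2/N^2).$$
By induction, $F\le\max\{F(m_0),O(d^2/N^2)\}\le F(m_0)+\zeta$ along every such segment. The means therefore stay in the component $S$. With $t_j=\sum_{i\le j}\alpha_i$, we also get
$$|\bar m_j-w_\circ|\lesssim e^{-c_4t_j/2}+d/N,\qquad|\bar m_j-\bar m_{j-1}|\lesssim\alpha_j. \tag{12}$$

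Choose a constant $T$ such that $|\bar m_j-w_\circ|\le h/4$ whenever $t_j\ge T$. Let $J$ be the first such index, or $\infty$ if there is none, and put $z_j=\bar m_{\min\{j,J\}}$. Then $|\bar m_j-z_j|\le h/2$, and the path $(z_j)$ has length $O(T+1)$. This defines $V$.

**SEP follows the averaged run.** The difference $\theta_j-\bar\theta_j$ satisfies the recursion of Lemma A.3, with reference sequence $(\bar\theta_j)$ and
$$\xi_j=G_{n_j}(\bar\theta_{j-1})-\bar G(\bar\theta_{j-1}).$$
These perturbations are independent and centered, with $\|\xi_j\|_2\le2C$.

For independent centered Euclidean vectors of norms at most $b_i$, the norm of their sum exceeds $t$ with probability at most $2\exp(-t^2/(2\sum b_i^2))$ (Pinelis, 1994). Since $\sum_ia_{ji}^2\le\bar\alpha$, the event $\mathcal E=\{\max_{j\le K}\|W_j\|\le c_1\}$ has the stated probability.

On $\mathcal E$, for small $c_1$, (8) gives $B_j\succeq\kappa I$ and $|m_j-\bar m_j|\le h/2$. The bound $B_j\preceq2\beta I$ follows from Lemma A.1(a) by induction. The site bounds follow from Assumption 2. So the run is regular. ∎

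For later use, (8) also gives
$$\mathbb E\big[1_{\mathcal E}\|\theta_j-\bar\theta_j\|^2\big]\lesssim C^2\bar\alpha. \tag{13}$$

## C Proof of Thm. 4.3

Constants may now depend on $d,C,\mu$. Under (4), the weights $a_{Kj}$ equal $1/(l+K-4k_1)$ for $j\ge4k_1$ and are smaller before. Therefore
$$v_K=(1+o(1))\frac{4C^2}{N^2\mu^2},\qquad\bar v_K\le\frac{4C^2\sigma^2}l\lesssim\frac{\log^3N}{N^2}.$$
Thm. 4.1 thus applies conditionally on any index sequence in $\mathcal E$. The event $\mathcal E\cap\mathcal G$ fails with probability smaller than every power of $N$. All Gaussian divergences below are polynomially bounded, so we may restrict expectations to this event.

We repeatedly use one property of the schedule. Each of the first four blocks of $k_1$ updates has $\sum\alpha_j\ge\log^2N$. Suppose that a nonnegative sequence is $O(1)$ at the start of such a block and satisfies $x_j\le(1-c\alpha_j)x_{j-1}+\alpha_jb$ from then on. Then $x_j\lesssim b+N^{-2}$ from the end of that block on.

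### C.1 Part (a)

By (12), $\bar m_j=w_\circ+O(1/N)$ for $j\ge k_1$. Lemma A.1(b) and the block property then give $\bar B_j=H+O(N^{-1/2})$ for $j\ge2k_1$. By (13), $\theta_j-\bar\theta_j$ is $O(l^{-1/2})=o(1/N)$ in $L^2$, uniformly in $j$.

It follows that $\mathbb E\Psi(m_K,B_K)=\Psi(w_\circ,H)+o(1)$. Since $\sum_{j\le k_1}a_{Kj}\le e^{-\log^2N}$, it also follows that $\mathbb E\omega_K=O(1/N)$. The expected remainder in (3) is therefore $o(1/N)$, which proves (a). ∎

### C.2 Part (b)

Let $q_\star$ be the Gaussian with the mean and covariance of $p$. Write $\theta_\star,m_\star,B_\star$ for its state, mean and slope. For Gaussian $q$, the function $\log(q_\star/q)$ is quadratic, so
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|q_\star)+\mathrm{KL}(q_\star\|q).$$
It remains to evaluate $\mathbb E\,\mathrm{KL}(q_\star\|\tilde q_K)$.

**Posterior moments.** The set $S$ contains the ball of radius $r_0=\sqrt{\zeta/\beta}$ around $w_\circ$. By convexity, for all $y$,
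$$2\kappa\min\{|y|^2,r_0|y|\}\le F(w_\circ+y)\le\beta|y|^2 .$$
Integration gives $\mathbb E_p|w-w_\circ|^4\lesssim N^{-2}$, and in particular $m_\star=w_\circ+O(N^{-1/2})$.

Apply (5) with $U=NL$. The residual $e_\star=\nabla L-\theta_\star$ is orthogonal to affine functions, so
$$\mathbb E_p|e_\star|^2\le\mathbb E_p|\nabla L(w)-H(w-w_\circ)|^2\lesssim N^{-2}.$$
The last identity in (5) then gives
$$B_\star=\mathbb E_p\nabla^2L-N\,\mathbb E_p[e_\star e_\star^\top]=\mathbb E_p\nabla^2L+O(1/N)=H+O(N^{-1/2}).$$

**The state $\theta_\star$ is nearly fixed.** Let $\pi_n$, $g_n$ and $e_n$ be the tilted distribution, site and residual at $\theta_\star$. Then
$$\nabla\log(\pi_n/p)=Ne_\star+\theta_\star-\nabla\ell_0/N-\nabla\ell_n,$$
which is $O(1)$ in $L^2(p)$.

For a $\lambda$-strongly log-concave $\pi_n$, the log-Sobolev and Talagrand inequalities bound the 2-Wasserstein distance between $p$ and $\pi_n$ by $\lambda^{-1}\|\nabla\log(p/\pi_n)\|_{L^2(p)}$ (Otto and Villani, 2000). Hence there is a coupling $w\sim p$, $w'\sim\pi_n$ with $\mathbb E|w-w'|^2\lesssim N^{-2}$.

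Lemma A.1(a) now gives $\nabla g_n=\mathbb E_p\nabla^2\ell_n+O(1/N)$. Thus $\|\nabla e_n(y)\|\lesssim|y-w_\circ|+N^{-1/2}$. Since $\mathbb Ee_n(w')=0$, Cauchy–Schwarz gives
$$\mathbb E_p\nabla\ell_n-g_n[m_\star]=\mathbb E[e_n(w)-e_n(w')]=O(N^{-3/2}).$$
Average over $n$ and use $\mathbb E_p\nabla L=0=\theta_\star[m_\star]$. The defect $\Xi=\bar G(\theta_\star)-\theta_\star$ then satisfies
$$\|\Xi\|\lesssim N^{-1},\qquad|\Xi[m_\star]|\lesssim N^{-3/2}.$$

**The averaged run approaches $\theta_\star$.** Put $\Gamma_j=\bar\theta_j-\theta_\star$, so that
$$\Gamma_j=(1-\alpha_j)\Gamma_{j-1}+\alpha_j\big(\bar G(\theta_\star+\Gamma_{j-1})-\bar G(\theta_\star)+\Xi\big).$$
For $j\ge2k_1$, we already know that $\|\Gamma_j\|\lesssim N^{-1/2}$. Lemma A.2 therefore applies at $\theta_\star$ with $z=m_\star$, and gives
$$\|\Gamma_j\|_z\le(1-\alpha_j/2)\|\Gamma_{j-1}\|_z+O(\alpha_j/N),\qquad j>2k_1 .$$
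So $\|\Gamma_j\|\lesssim1/N$ for $j\ge3k_1$. The second bound in (7) now gives
$$|\Gamma_j[m_\star]|\le(1-\alpha_j)|\Gamma_{j-1}[m_\star]|+O(\alpha_jN^{-3/2}),\qquad j>3k_1 .$$
Since $\Gamma_K[m_\star]=\bar B_K(m_\star-\bar m_K)$, we obtain $|\bar m_K-m_\star|\lesssim N^{-3/2}$. With (13), $m_K-m_\star$ is $o(1/N)$ in $L^2$.

**Comparison.** Apply (11) to $\mathrm{KL}(q_K\|\tilde q_K)$ and to $\mathrm{KL}(q_\star\|\tilde q_K)$. In both cases the eigenvalue sum has expectation $O(N^{-2}\log^3N)$.

The two vectors in the quadratic terms are $u=\tilde\theta_K[m_K]$ and $u+\tilde B_K(m_\star-m_K)$. By part (a), $u$ is $O(1/N)$ in $L^2$, while the added term is $o(1/N)$ in $L^2$. The two expected divergences therefore differ by $o(1/N)$. ∎

## D Locally smooth likelihoods

Fix $d$ and the prior. Suppose that the likelihoods are uniformly bounded above, and that the $\ell_n$ have uniformly bounded $C^3$ norms on $\{|w|\le R+4\}$. A smooth cutoff gives bounded functions $\ell_n'$ that equal $\ell_n$ on $\{|w|\le R+3\}$ and satisfy Assumption 1. Take $\beta$ and $M$ from these functions, and let constants depend also on $d$ and the bounds just assumed.

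For $\theta\in\mathcal T$, the cavity has mean $m+o(1)$ and covariance of order $1/N$. The tilted moments of order at most four for $\ell_n$ and $\ell_n'$ therefore differ by $O(e^{-cN})$. The site and its derivative are rational functions of these moments, with denominators that are powers of $\det\Sigma\gtrsim N^{-d}$. They too differ by an exponentially small amount.

Such errors are absorbed in the site estimates of Lemma A.1(b), in Lemma A.2, and in the bound $\nabla G_n(\theta)\preceq2\beta I$. These are the only properties of the sites used in Thm. 4.1, Cor. 4.2, Prop. 2 and Thm. 4.3(a). All four results therefore hold for such likelihoods.

## E Discussion of the constant

We check the optimality claim after Thm. 4.3 by the classical argument of Chapman and Robbins (1951) and Hodges and Lehmann (1951).

Take $\ell_n(w)=\frac b2|w|^2-x_n^\top w$ and a standard Gaussian prior. Let $A=\lfloor N^{1/4}\rfloor$. For $t\in\{0,\dots,A\}^d$, form a dataset with $t_i$ copies of the basis vector $\mathbf e_i$ and $A-t_i$ copies of $-\mathbf e_i$ for each $i$, padded with zeros. Its posterior has precision $(Nb+1)I$ and mean $(2t-A\mathbf 1)/(Nb+1)$.

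Consider any $(2,\mu^2)$-RDP algorithm that outputs a Gaussian $\hat q$. Convert its mean into an estimate of $t$, and project onto $[0,A]^d$ to obtain $\hat t$. Minimizing over the output covariance gives
$$\mathrm{KL}(p\|\hat q)\ge\frac12\log\Big(1+\frac{4|\hat t-t|^2}{Nb+1}\Big)=(2-o(1))\frac{|\hat t-t|^2}{Nb}.$$

Put $\chi=e^{\mu^2}-1$ and $\mathcal R=\max_t\mathbb E_t|\hat t-t|^2$. The datasets $t$ and $t+\mathbf e_i$ are neighbors, so Cauchy–Schwarz gives
$$(\mathbb E_{t+\mathbf e_i}\hat t_i-\mathbb E_t\hat t_i)^2\le\chi\operatorname{Var}_t\hat t_i .$$
Over $t\in\{0,\dots,A-1\}^d$, the differences on the left telescope and have average at least $1-2\sqrt{\mathcal R}/A$. Jensen's inequality and a sum over $i$ give $\chi\mathcal R\ge d(1-2\sqrt{\mathcal R}/A)_+^2$. Hence $\mathcal R\ge(1-o(1))d/\chi$, and on one of these datasets
$$\mathbb E\,\mathrm{KL}(p\|\hat q)\ge(1-o(1))\frac{2d}{Nb\,(e^{\mu^2}-1)} .$$

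On the same datasets the sites are $(x_n,bI)$. We may therefore run DP-SEP with $f_0=(0,bI)$ and $C=\sqrt{1+db^2}/(1-\zeta)$, and then $\Psi(w_\circ,H)\to d/b$. The ratio of the cost in Thm. 4.3(b) to this lower bound tends to $C^2(e^{\mu^2}-1)/\mu^2$. This is arbitrarily close to $1$ for small $b$, $\zeta$ and $\mu$. ∎
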